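# The Optimal Tail of Regenerative Cycles in the Wireless Downlink

Claude

*Autonomous unpublished manuscript*

**Abstract**—A meta-scheduler that changes policy only when all queues are empty depends on the tail of the cycle length. We ask how light any scheduler can make this tail. The natural guess, the large-deviation cost of a sustained overload, can be wrong by an unbounded factor with only two users. We give exact variational formulas for the best tail exponent. Causal schedulers correspond to convex nondecreasing gauges, clairvoyant schedulers to nondecreasing gauges, and the overload guess to arbitrary gauges. The formulas bound every scheduler. They are attained in the limit of many resource units per slot, or of a large but fixed backlog tolerated at the end of a cycle. For $u$ users, we deduce that foresight improves the rate at which cycles end by a factor of $(1+o(1))u$ in the worst case. The best weighted MaxWeight rule loses a factor of $\Theta(\sqrt u)$ in the exponent in the worst case.

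**Index Terms**—Wireless Scheduling, Regenerative Cycles, Busy Period, Large Deviations, MaxWeight

## I. INTRODUCTION

Song, de Veciana and Shakkottai [1] learn the best of several downlink schedulers by treating each cycle between idle instants as one bandit sample. They assume that the cycles of a stable scheduler are sub-exponential with a parameter $\alpha$. This parameter enters their exploration bonus, their regret bound, and the threshold $\beta+\kappa\log s$ at which the $s$-th cycle of an arm is interrupted.

For a work-conserving server of constant speed, the busy period does not depend on the order of service. Over fading channels it does. We therefore ask: *what is the lightest cycle tail that any scheduler can achieve, and which scheduler achieves it?*

One might guess that, under a good scheduler, a cycle is long only when traffic and channels look overloaded throughout it. This is correct for one user. With more users it fails for two reasons. First, a short burst that overloads one group of users can leave a backlog that a larger, nearly critical group clears slowly. Second, the slow group can depend on whom the scheduler served during the burst. We show that these two effects account for the entire discrepancy.

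### A. Contribution

- *Exact exponents.* We identify the optimal exponents $\gamma_{\rm on}$ for causal schedulers and $\gamma_{\rm off}$ for clairvoyant ones (Theorem 1). A scheduler that greedily minimizes an explicit norm of the backlog approaches $\gamma_{\rm on}$. This yields a policy-independent limit on $\alpha$ and $\kappa$ (Corollary 1).
- *The value of foresight.* We prove $1-e^{-\gamma_{\rm off}}\le(u+3\sqrt u+2)(1-e^{-\gamma_{\rm on}})$, and show that no factor below $u$ is valid (Theorem 2).
- *The loss of MaxWeight.* Suitably weighted MaxWeight approaches at least $\gamma_{\rm on}/\sqrt u$. No factor below $(1+\sqrt u)/2$ is valid (Theorem 3).

### B. Related Work

*Cycle tails.* The single-server busy period is well understood [2]. For several users, drift arguments [3] give some exponential tail for a given policy, and Srikant [4] recently made such a bound explicit for MaxWeight. These bounds come with no converse. Exit times of uncontrolled random walks from cones are treated in [5]. We know of no earlier determination of the best cycle exponent over schedulers.

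*Large deviations in scheduling.* Optimal exponents are known for the *height* of the backlog [6]–[8], including with many channels [9]. Optimizing an exponent by minimizing the drift of a norm comes from [8], and gradient-weighted rules appear in [10]. Our subject is the *duration* of the backlog, where the right norm is part of the unknown.

*Games and adversaries.* The closest work is by Dupuis [11], who solves a deterministic game for the time to empty a network whose rates an opponent chooses from a given set. Here unusual rates carry a probability cost instead. Risk-sensitive control of overflow is solved for tandem queues in [12]. From Andrews and Zhang [13] we borrow two ideas: a channel sequence that reacts to the scheduler, and the tracking of decisions made in hindsight.

### C. Notation

Vector inequalities and $x^+$ are coordinatewise. We write $\mathbf 1$ for the all-ones vector and $e_i$ for a unit vector. The letter $\theta$ always denotes a point of $\mathbb R_+^u$. We use three standard results.

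- **Cramér–Chernoff** [14]. For bounded i.i.d. $X_j$ and any real $x$, $n^{-1}\log\mathbb P(X_1+\dots+X_n\ge nx)\to\inf_{z\ge0}(\log\mathbb Ee^{zX_1}-zx)$.
- **Shapley–Folkman** [15]. For $W_j\subset\mathbb R^u$, each point of $\operatorname{conv}(W_1+\dots+W_m)$ is a sum of points $x_j\in\operatorname{conv}W_j$, with $x_j\in W_j$ for all but at most $u$ indices.
- **John** [15]. A symmetric convex body $D\subset\mathbb R^u$ contains a unique ellipsoid $J$ of maximal volume, and $D\subseteq\sqrt u\,J$.

## II. MODEL SETTINGS

### A. Traffic and Service Model

There are $u$ users, and each slot consists of $m\ge1$ resource units. Every unit carries an independent copy of a pair $(A,S)\in\mathbb Z_+^u\times\mathbb Z_+^u$, with entries bounded by $\bar a$ and $\bar s$. The unit brings $A_i$ packets for user $i$, and can deliver $S_i$ packets if assigned to that user. It is assigned to at most one user. The setting of [1] corresponds to $m=1$ with $A$ independent of $S$. We allow dependence.

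Let $A[t]$ be the total arrivals in slot $t$, and let $\mathcal M_t$ be the set of service vectors offered by the possible assignments. The queues evolve as
$$Q[t+1]=(Q[t]+A[t]-\mu[t])^+,\qquad \mu[t]\in\mathcal M_t.$$
A *causal* scheduler chooses $\mu[t]$ from $Q[0]$, the units of slots $0,\dots,t$, and independent randomness. A *clairvoyant* scheduler also sees all future units. Define
$$g(\theta)=\theta\cdot A-\max_i\theta_iS_i,\qquad \Lambda(\theta)=\log\mathbb Ee^{g(\theta)}.$$
Let $G_t(\theta)=\theta\cdot A[t]-\max_{\mu\in\mathcal M_t}\theta\cdot\mu$, which is the sum of $g(\theta)$ over the units of slot $t$. Every scheduler satisfies
$$\theta\cdot Q[t+1]\ge\theta\cdot Q[t]+G_t(\theta).\tag{1}$$

**Assumption 1.** The load is strictly below capacity: $\mathbb Eg(\theta)<0$ for all $\theta\ne0$.

### B. Cycles and Their Exponents

For a tolerance $B\in\mathbb Z_+$, the cycle length is
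$$C=\min\{t\ge1:Q[t]\le B\mathbf 1\}.$$
With $B=0$, the cycle ends when the system is empty. With $B>0$, it ends when the system can be reset by discarding at most $B$ packets per user. The exponent of a scheduler, per resource unit, is
$$\inf_q\ \liminf_{t\to\infty}\ -\frac1{mt}\log\mathbb P_q(C>t),$$
where $q=Q[0]$. Let $\mathcal E_{\rm on}(m,B)$ and $\mathcal E_{\rm off}(m,B)$ be its suprema over causal and clairvoyant schedulers.

## III. THE NORM-GREEDY SCHEDULER

A *gauge* is a continuous, positively homogeneous function $\psi:\mathbb R_+^u\to\mathbb R_+$ that vanishes only at $0$. Put
$$\Gamma(\psi)=\min_{\psi(\theta)=1}\bigl(-\Lambda(\theta)\bigr).$$

**Definition 1.** The causal, clairvoyant and static values are
$$\begin{aligned}
\gamma_{\rm on}&=\sup\{\Gamma(\psi):\psi\text{ a convex nondecreasing gauge}\},\\
\gamma_{\rm off}&=\sup\{\Gamma(\psi):\psi\text{ a nondecreasing gauge}\},\\
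\gamma_{\rm st}&=\sup\{\Gamma(\psi):\psi\text{ a gauge}\}.
\end{aligned}$$

By Assumption 1, $\Lambda$ is negative on a small sphere about the origin. Hence $0<\gamma_{\rm on}\le\gamma_{\rm off}\le\gamma_{\rm st}\le\infty$.

For a nondecreasing gauge, define
$$V(x)=\max_{\psi(\theta)\le1}\theta\cdot x,\qquad x\in\mathbb R^u.$$
This function is nondecreasing, satisfies $V(x)=V(x^+)$, and is positive at every nonzero backlog.

> **Algorithm 1** Norm-Greedy Scheduler
>
> 1. **Input:** a convex nondecreasing gauge $\psi$.
> 2. In slot $t$, observe $Q[t]$, $A[t]$ and $\mathcal M_t$.
> 3. Choose $\mu[t]\in\arg\min_{\mu\in\mathcal M_t}V(Q[t]+A[t]-\mu)$.

Each $\theta$ defines a one-dimensional workload $\theta\cdot Q$. A gauge places all these workloads on a common scale, and the algorithm makes the largest one as small as possible.

## IV. MAIN RESULTS AND DISCUSSION

### A. Analysis of the Gauges

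For $\theta\neq0$, the function $z\mapsto\Lambda(z\theta)$ is convex, starts at $0$, and initially decreases. Its derivative at $z=1$ is
$$d(\theta)=\mathbb E[g(\theta)e^{g(\theta)}]\big/\mathbb Ee^{g(\theta)}.$$
Given $\gamma>0$, we call a point with $\Lambda(\theta)>-\gamma$ *draining* if $d(\theta)<0$, and *filling* if $d(\theta)>0$. The first lemma shows that when no good gauge exists, the obstruction consists of finitely many such points.

**Lemma 1.** (1) $\gamma_{\rm st}=\inf_{\theta\ne0}\sup_{z\ge0}(-\Lambda(z\theta))$.

(2) If $\gamma_{\rm on}<\gamma<\gamma_{\rm st}$, there are a filling point $\theta^0$, draining points $\theta^1,\dots,\theta^k$ with $k\le u$, and a probability vector $p$ such that
$$\theta^0\le\sum_{j=1}^kp_j\theta^j.\tag{2}$$
If also $\gamma>\gamma_{\rm off}$, one can take $k=1$.

By Cramér–Chernoff, part (1) identifies $\gamma_{\rm st}$ as the cost of the cheapest sustained overload.

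*Proof.* Let $I$ be the right side of part (1). Every ray meets $\{\psi=1\}$, so $\gamma_{\rm st}\le I$. For $0<\gamma<I$, let $\varrho(\theta)$ be the first $z$ with $\Lambda(z\theta)=-\gamma$. The crossing has negative slope, so $\varrho$ is continuous. Thus $\psi_0=1/\varrho$ is a gauge with $\Gamma(\psi_0)=\gamma$, which proves part (1).

By convexity along rays, every point with $0<\psi_0<1$ is draining. Every point with $\psi_0\ge1$ and $\Lambda>-\gamma$ is filling. Define
$$\psi_1(\theta)=\min_{y\ge0}\psi_0(\theta+y),\qquad
\psi_2(\theta)=\inf\Bigl\{\sum_j\psi_0(y^j):y^j\ge0,\ \sum_jy^j\ge\theta\Bigr\},$$
where the sums are finite. Both functions are homogeneous, nondecreasing, at most $\psi_0$, and at least a positive multiple of $\|\theta\|_1$. The first is continuous because $y$ can locally be confined to a compact set. The second is subadditive, hence convex and, being nondecreasing, Lipschitz. So both are gauges.

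If $\gamma>\gamma_{\rm on}$, then $\Gamma(\psi_2)<\gamma$. Some $\theta$ therefore has $\psi_2(\theta)=1$ and $\Lambda(\theta)>-\gamma$. Since $\psi_0(\theta)\ge1$, it is filling, and so is $\theta^0=(1-\varepsilon)\theta$ for small $\varepsilon>0$.

As $\psi_2(\theta^0)<1$, we have $\theta^0\le\sum_jy^j$ for nonzero $y^j$ with $\sigma:=\sum_j\psi_0(y^j)<1$. Taking $p_j=\psi_0(y^j)/\sigma$ and $\theta^j=y^j/p_j$ gives (2). To get $k\le u$, move $\sum_jp_j\theta^j$ as far as possible in direction $\mathbf 1$ within the polytope spanned by $\theta^1,\dots,\theta^k$. It lands in a face of dimension at most $u-1$, where Carathéodory's theorem applies.

If $\gamma>\gamma_{\rm off}$, the same argument with $\psi_1$ gives $k=1$. ∎

**Remark 1.** No search over gauges is needed. Let $0<\gamma<\gamma_{\rm on}$, and let $\psi$ be convex and nondecreasing with $\Gamma(\psi)\ge\gamma$. Then $\psi\le\psi_0$, so $\psi\le\psi_2\le\psi_0$. Convexity along rays gives $\Gamma(\psi_2)\ge\gamma$. Algorithm 1 can therefore use
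$$V(q)=\max_{\|\theta\|_1=1}\varrho(\theta)\,\theta\cdot q,\qquad q\ge0.$$

### B. Main Results

We first state the two halves of the main theorem.

**Lemma 2.** Let $\psi$ be a nondecreasing gauge and let $B=0$. There is a constant $K$, independent of $m,q,t$, such that the clairvoyant scheduler that minimizes $C$ satisfies
$$\mathbb P_q(C>t)\le e^{V(q)}\bigl(Km^ue^{-m\Gamma(\psi)}\bigr)^t.\tag{3}$$
If $\psi$ is convex, Algorithm 1 also satisfies (3).

The proof, in Appendix A, dominates the system by one scalar random walk. Convexity permits this slot by slot, through the minimax theorem. Monotonicity alone permits it over a whole cycle.

**Lemma 3.** Fix $m$, $B$ and $\gamma>\gamma_{\rm on}$. There are $M$ and $c_0>0$ such that every causal scheduler satisfies
$$\mathbb P_q(C>t)\ge c_0e^{-m\gamma t}\qquad\text{for all }t\ge0,\ q\ge M\mathbf 1.\tag{4}$$
If $\gamma>\gamma_{\rm off}$, the same holds for every clairvoyant scheduler.

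The proof, in Appendix B, lets the workload $\theta^0\cdot Q$ rise. By (2), some workload $\theta^j\cdot Q$ is then at least as large, and we let that one fall slowly. Foresight can help only because $j$ depends on what the scheduler did.

**Theorem 1.** For all $m\ge1$ and $B\ge0$,
$$\mathcal E_{\rm on}(m,B)\le\gamma_{\rm on},\qquad \mathcal E_{\rm off}(m,B)\le\gamma_{\rm off}.$$
Moreover, $\mathcal E_{\rm on}(m,B)\to\gamma_{\rm on}$ and $\mathcal E_{\rm off}(m,B)\to\gamma_{\rm off}$ as $\max(m,B)\to\infty$.

*Proof.* Lemma 3 gives the inequalities. Since $C$ is nonincreasing in $B$, Lemma 2 gives the limits as $m\to\infty$, uniformly in $B$. It remains to let $B\to\infty$ with $m$ fixed.

Group the slots into frames of $\ell$ slots, and put $n=m\ell$. Simulate a virtual system that starts at $q$, treats each frame as one slot of $n$ units, and uses the appropriate scheduler of Lemma 2.

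The real system tracks the virtual one separately for each of the $N$ possible rate vectors. It gives the $j$-th unit with a given rate vector the assignment that the virtual system gave to the $(j-n)$-th such unit. It leaves the first $n$ such units unassigned. The copied decision belongs to an earlier frame, so causality is preserved. Over any interval, each user is offered at most $Nn\bar s$ fewer packets of service than in the virtual system.

Lindley's formula states that, coordinatewise,
$$Q[t]=\max_{0\le s<t}\Bigl(q\,1_{\{s=0\}}+\sum_{r=s}^{t-1}(A[r]-\mu[r])\Bigr)^+.\tag{5}$$
Suppose the virtual system is empty at the frame boundary $t$. With the virtual assignments, the expression in parentheses is nonpositive when $s$ is a frame boundary. It is therefore at most $n\bar a\mathbf 1$ for every $s$. Hence the real system has $Q[t]\le n(\bar a+N\bar s)\mathbf 1$.

For $B\ge n(\bar a+N\bar s)$, the real cycle thus ends no later than the virtual one. By (3), its exponent is at least $\Gamma(\psi)-n^{-1}\log(Kn^u)$. Let $\ell\to\infty$ and optimize over $\psi$. ∎

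**Remark 2.** Some limit is necessary. If $m=1$, $B=0$, and two users receive packets in every slot, the system never empties, however light its load.

We now return to the meta-scheduler of [1]. Its cycles start empty and include an initial idle period, so they are at least as long as $C$ with $q=0$ and $B=0$.

**Corollary 1.** Suppose outages are possible, that is, $\mathbb P(S=0,A_i\ge1)>0$ for every $i$.

(1) Every causal arm satisfying [1, Assumption 2] with parameter $\alpha$ has $2\alpha\ge1/(m\gamma_{\rm on})$.

(2) If $\kappa m\gamma_{\rm on}<1$, the thresholds $\beta+\kappa\log s$ interrupt every causal arm at least $n^{1-\kappa m\gamma_{\rm on}-o(1)}$ times in expectation over its first $n$ plays.

(3) If $\kappa m\gamma_{\rm on}>1$, there are a tolerance $B$ and a causal scheduler with the following property. Let any arm hand its unfinished cycles to this scheduler at any fixed age, and close them once $Q\le B\mathbf 1$. Then, with age counted from the first arrival, the expected total number of interruptions is finite.

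*Proof.* With positive probability, $uM$ slots of outage lead from $0$ to a state above $M\mathbf 1$ without emptying. So (4) holds for $q=0$ and $B=0$, with a smaller $c_0$. The cited assumption gives a tail $O(e^{-t/2\alpha})$, which proves (1). Summing (4) over $t=\beta+\kappa\log s$ proves (2).

For (3), Theorem 1 supplies $B$ and a scheduler with exponent above $1/(\kappa m)$. Only finitely many backlogs are possible at the handover, so the interruption probabilities are summable. ∎

## V. EXTENSION: THE VALUE OF FORESIGHT AND THE LOSS OF MAXWEIGHT

A tail with exponent $\gamma$ decays by the fraction $1-e^{-\gamma}$ per resource unit. We measure the value of foresight on this scale, which agrees with $\gamma$ to first order when $\gamma$ is small.

**Theorem 2.** Every system satisfies
$$1-e^{-\gamma_{\rm off}}\le(u+3\sqrt u+2)(1-e^{-\gamma_{\rm on}}).$$
For each $u\ge2$, no factor smaller than $u$ is valid.

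The inequality is proved in Appendix C, using the fact that (2) needs at most $u$ draining points. Sharpness is proved in Section VI-B.

Now let $m=1$. MaxWeight with weights $w>0$ serves a user maximizing $w_iQ_i[t]S_i$. Let $\gamma_{\rm MW}$ be the supremum of its exponent over $w$ and $B$. Write $\langle x,y\rangle_w=\sum_iw_ix_iy_i$, with norm $\|\cdot\|_w$.

**Theorem 3.** Every system satisfies $\gamma_{\rm on}\le\sqrt u\,\gamma_{\rm MW}$. For each $u\ge2$, no factor smaller than $(1+\sqrt u)/2$ is valid, even with deterministic arrivals.

*Proof.* Let $\psi$ be convex and nondecreasing with $\Gamma(\psi)>0$. The convex body $\{x:\psi(|x_1|,\dots,|x_u|)\le1\}$ is invariant under sign changes, so its John ellipsoid is axis-parallel. Hence there are weights for which $\psi_w(\theta)=(\sum_i\theta_i^2/w_i)^{1/2}$ satisfies $\psi\le\psi_w\le\sqrt u\,\psi$.

If $\psi_w(\theta)=1$, then $z=\psi(\theta)$ lies in $[u^{-1/2},1]$. Convexity along the ray gives
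$$\Lambda(\theta)\le z\Lambda(\theta/z)\le-\Gamma(\psi)/\sqrt u.$$

At a state $Q=Q[t]\ne0$, put $\theta_i=w_iQ_i/\|Q\|_w$, so that $\psi_w(\theta)=1$. Under MaxWeight, $\Delta=A[t]-\mu[t]$ satisfies $\theta\cdot\Delta=G_t(\theta)$. Therefore
$$\|Q[t+1]\|_w\le\|Q+\Delta\|_w\le\|Q\|_w+G_t(\theta)+\frac{\|\Delta\|_w^2}{2\|Q\|_w}.$$
The last term is $O(1/B)$ unless $Q\le B\mathbf 1$. Thus, for $t\ge1$, the quantity $\mathbb E[e^{\|Q[t]\|_w}1_{\{C>t\}}]$ is multiplied in each slot by at most $\exp(-\Gamma(\psi)/\sqrt u+O(1/B))$. Let $B\to\infty$ and optimize over $\psi$. Sharpness is proved in Section VI-C. ∎

## VI. PERFORMANCE EVALUATION

We evaluate the exponents analytically in three families. In each, the positive lower bound that we obtain also verifies Assumption 1, by Jensen's inequality.

### A. Sustained overload is the wrong benchmark

Take two users and $0<\eta\le1/4$. With probability $1-\eta^2$, one packet arrives for a uniformly chosen user; otherwise none arrives. Independently, $S=(1,1)$ with probability $\eta$. Otherwise $S$ is $(1,0)$ or $(0,1)$ with equal probability. We claim that
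$$\gamma_{\rm st}\ge\eta^2/8,\qquad \gamma_{\rm off}\le3\eta^3.$$

By symmetry and scaling, it suffices for the first bound to consider $\theta=(1,x)$ with $0\le x\le1$. Here $g(\theta)=xg(\mathbf 1)+(1-x)g(e_1)$. A sum of $n$ copies of $g(\theta)$ is thus nonnegative only if the corresponding sum for $\mathbf 1$ or for $e_1$ is. The first event has probability $(1-\eta^2)^n$. The second has probability at most $e^{-n\eta^2/8}$ by Hoeffding's inequality, since $|g(e_1)|\le1$ and $\mathbb Eg(e_1)\le-\eta/2$. Cramér–Chernoff and Lemma 1(1) give the first bound.

For the second, $\Lambda(ze_1)<0$ forces
$$e^z<\frac{\mathbb P(g(e_1)=-1)}{\mathbb P(g(e_1)=1)}=\frac{(1+\eta)(1+\eta^2)}{(1-\eta)(1-\eta^2)}\le e^{3\eta}.$$
A nondecreasing gauge with $\Gamma(\psi)>0$ therefore has $1/\psi(\mathbf 1)\le1/\psi(e_1)\le3\eta$. By Jensen's inequality,
$$\Gamma(\psi)\le-\Lambda(\mathbf 1/\psi(\mathbf 1))\le\eta^2/\psi(\mathbf 1)\le3\eta^3.$$

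### B. Foresight can be worth a factor of $u$

Let $a$ and $M$ be large integers. With probability $\eta$, a unit is a burst, with $A=a\mathbf 1$ and $S=(u-1)a\mathbf 1$. Otherwise $A=0$ and $S=\mathbf 1+Me_i$ for a uniformly chosen $i$. With $\gamma_0=-\log((1-\eta)(1-1/u))$, we have
$$\Lambda(ze_j)\ge-\gamma_0-z,\qquad \Lambda(z\mathbf 1)\ge\log\eta+az.\tag{6}$$

Let $\psi$ be convex with $\Gamma(\psi)>\gamma_0$. The first inequality gives $1/\psi(e_j)\ge\Gamma(\psi)-\gamma_0$, so subadditivity gives $1/\psi(\mathbf 1)\ge(\Gamma(\psi)-\gamma_0)/u$. The second gives $1/\psi(\mathbf 1)\le\log(1/\eta)/a$. Hence
$$\gamma_{\rm on}\le\gamma_0+(u/a)\log(1/\eta).$$

Next take the nondecreasing gauge
$$\psi(\theta)=\max\bigl(M^{-1/3}\max_i\theta_i,\ M^{1/3}\min_i\theta_i\bigr).$$
On $\{\psi=1\}$, a burst has $g\le a\min_i\theta_i\le aM^{-1/3}$. Any other unit has $g\le-\max(\max_i\theta_i,M\min_i\theta_i)\le-M^{1/3}$. Thus $\liminf_{M\to\infty}\gamma_{\rm off}\ge\log(1/\eta)$.

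Let $M\to\infty$, then $a\to\infty$, then $\eta\to0$. We obtain $1-e^{-\gamma_{\rm off}}\to1$, while $1-e^{-\gamma_{\rm on}}\le1/u+o(1)$. This proves the sharpness in Theorem 2.

This family has dependent arrivals and rates. For $u=2$ the dependence can be removed by giving the non-burst units $A=a\mathbf 1$ and $S=(a+1)\mathbf 1+Me_i$. Then (6) still holds. On $\{\psi=1\}$ these units have $g\le\max(aM^{-1/3}-M^{1/3},\,2aM^{1/3}-M^{2/3})\to-\infty$, so the conclusion is unchanged.

### C. Every weighted MaxWeight rule can lose order $\sqrt u$

Let $n=u-1$ and let $A=a\mathbf 1$ be deterministic, with $a$ large. Put $b=\lfloor na/(1+\sqrt u)\rfloor$ and $R=na/b\ge1$. For each $i$, a *fade of user $i$* has probability $e^{-L}$ and rates $S_i=b$ and $S_j=na$ for $j\ne i$. Otherwise the slot is *normal*, with $S=(ua+1)\mathbf 1$.

Put $z=L/(a+1)$. When $\max_i\theta_i=z$, we have $g\le-z$ in a normal slot and $g\le az$ in a fade. So $e^{\Lambda(\theta)}\le(u+1)e^{-z}$, and
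$$\gamma_{\rm on}\ge\frac L{a+1}-\log(u+1).\tag{7}$$

Fix any $w$ and $B$, and let $i$ have the largest weight. Start at $(B+1)\mathbf 1$ and apply $t$ fades of user $i$. The workload $\sum_jQ_j/S_j$ increases in each of them, so the cycle does not end. We compute the resulting backlog; compare the overload analysis in [16].

Set $v_j=\min(a,c/(w_jS_j))$, with $c>0$ chosen so that $\sum_j(a-v_j)/S_j=1$. This is possible because $\sum_ja/S_j=1+a/b$. Then $\mu^*=a\mathbf 1-v$ is a convex combination of the vectors $S_je_j$, and
$$\langle v,\mu^*\rangle_w=c\ge\langle v,S_je_j\rangle_w\quad\text{for all }j.$$
MaxWeight ensures $\langle Q[s],\mu^*-\mu[s]\rangle_w\le0$. Hence $\langle Q[s]-sv,\mu^*-\mu[s]\rangle_w\le0$, and
$$\|Q[s+1]-(s+1)v\|_w^2\le\|Q[s]-sv+\mu^*-\mu[s]\|_w^2\le\|Q[s]-sv\|_w^2+O(1).$$
Thus $Q[t]=tv+O(\sqrt t)$.

Let $y=\sum_{j\ne i}v_j$. The choice of $c$ gives $v_i+y/R=a$. The choice of $i$ gives $v_j\ge v_i/R$ for all $j$. Together these imply $y\ge anR/(R^2+n)$, so
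$$\|v\|_1=a+y(1-1/R)\ge\chi a,\qquad \chi:=\frac{R^2+nR}{R^2+n}.$$

A normal slot reduces the total backlog by at most one. The cycle therefore survives a further $(\chi a-o(1))t$ normal slots. Computing the probability of this sequence of slots gives
$$\gamma_{\rm MW}\le\frac L{1+\chi a}-\log(1-ue^{-L}).\tag{8}$$
Compare (7) and (8), letting $L\to\infty$ and then $a\to\infty$. Since $R\to1+\sqrt u$, we have $\chi\to(1+\sqrt u)/2$. This completes the proof of Theorem 3.

## VII. CONCLUSION

The tail parameter on which regenerative meta-scheduling relies has a limit that is determined by the single function $\Lambda$. Requiring the gauge to be nondecreasing accounts for bursts followed by slow draining, and requiring it to be convex accounts for causality. A norm-greedy scheduler approaches the limit, while weighted MaxWeight can miss it by a factor of order $\sqrt u$. For fixed small $m$ and $B=0$, we have bounded the optimal exponent but have not determined it, since it also depends on the behavior of nearly empty queues.

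## APPENDIX A: PROOF OF LEMMA 2

Put $c=u\bar s$. By Shapley–Folkman, any $\bar\mu\in\operatorname{conv}\mathcal M_t$ can be realized with at most $u$ fractionally assigned units. Leaving those units unassigned gives some $\mu\in\mathcal M_t$ with
$$\mu\ge\bar\mu-c\mathbf 1.\tag{9}$$
Define the i.i.d. variables $Z_r=V(c\mathbf 1)+\max_{\psi(\theta)=1}G_r(\theta)$. We show that, for both schedulers and all $t\ge1$,
$$C>t\quad\Longrightarrow\quad V(q)+\sum_{r<t}Z_r>0.\tag{10}$$

**Algorithm 1.** The set $\{\psi\le1\}$ is compact and convex. By (9) and the minimax theorem,
$$\begin{aligned}
V(Q[r+1])&\le\min_{\bar\mu\in\operatorname{conv}\mathcal M_r}\ \max_{\psi(\theta)\le1}\theta\cdot(Q[r]+A[r]+c\mathbf 1-\bar\mu)\\
&=\max_{\psi(\theta)\le1}\bigl[\theta\cdot(Q[r]+c\mathbf 1)+G_r(\theta)\bigr].
\end{aligned}$$
If $Q[r+1]\ne0$, this maximum is positive. By homogeneity it is then attained on $\{\psi=1\}$, so $V(Q[r+1])\le V(Q[r])+Z_r$. Summing over $r<t$ gives (10).

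**The clairvoyant scheduler.** Put $Z'_r=Z_r+V(q)1_{\{r=0\}}$ and $\hat A_r=A[r]+c\mathbf 1+q1_{\{r=0\}}$. Suppose $C>t$, and fix $1\le n\le t$. No assignment achieves $Q[n]=0$. By (5) and (9), there are no $\bar\mu_r\in\operatorname{conv}\mathcal M_r$ with
$$\sum_{r=s}^{n-1}(\hat A_r-\bar\mu_r)\le0\qquad\text{for all }0\le s<n.$$
The possible left sides form a compact convex subset of $\mathbb R^{un}$ that misses the nonpositive orthant. Strict separation gives multipliers $y^0,\dots,y^{n-1}\in\mathbb R_+^u$ such that, with $\theta^r=y^0+\dots+y^r$,
$$0<\sum_{r<n}\Bigl(\theta^r\cdot\hat A_r-\max_{\mu\in\mathcal M_r}\theta^r\cdot\mu\Bigr)\le\sum_{r<n}\psi(\theta^r)Z'_r.$$
Set $\theta^{-1}=0$. Summation by parts rewrites the last sum as
$$\sum_{s<n}\bigl(\psi(\theta^s)-\psi(\theta^{s-1})\bigr)\sum_{r=s}^{n-1}Z'_r.$$
The coefficients are nonnegative because $\psi$ is nondecreasing. So some $s<n$ has $\sum_{r=s}^{n-1}Z'_r>0$.

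Apply this with $n=t$, then with $n=s$, and continue until $s=0$. This partitions $\{0,\dots,t-1\}$ into intervals with positive sums, which proves (10).

**The tail bound.** In the sup norm, $G_r$ is Lipschitz with constant $m(u\bar a+\bar s)$. The compact set $\{\psi=1\}$ contains a $1/m$-net of $O(m^u)$ points. At each of them, $\mathbb Ee^{G_r(\theta)}=e^{m\Lambda(\theta)}\le e^{-m\Gamma(\psi)}$. Hence $\mathbb Ee^{Z_r}\le Km^ue^{-m\Gamma(\psi)}$ with $K$ independent of $m$. Markov's inequality applied to (10) gives (3). ∎

## APPENDIX B: PROOF OF LEMMA 3

Let $H(\theta,x,n)$ be the event that $\sum_{r<s}G_r(\theta)\ge msx$ for every $s\le n$. A sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative. Therefore
$$\mathbb P(H(\theta,x,n))\ge\frac1n\,\mathbb P\Bigl(\sum_{r<n}G_r(\theta)\ge mnx\Bigr).$$
By Cramér–Chernoff,
$$\frac1m\log\mathbb P(H(\theta,x,n))\ge n\inf_{z\ge0}\bigl(\Lambda(z\theta)-zx\bigr)-o(n).\tag{11}$$
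For $x=d(\theta)$, the infimum is attained at $z=1$. By decreasing $\gamma$ slightly, we may assume $\gamma\ne\gamma_{\rm st}$.

**Case 1: $\gamma>\gamma_{\rm st}$.** Lemma 1(1) gives $\theta\ne0$ with $\inf_{z\ge0}\Lambda(z\theta)>-\gamma$. Take $M=B+1$. By (1), on $H(\theta,0,t)$ every scheduler has $\theta\cdot Q[s]>B\|\theta\|_1$ for all $s\le t$, and hence $C>t$. Now (11) gives (4).

**Case 2: $\gamma<\gamma_{\rm st}$.** Take $\theta^0,\dots,\theta^k$ from Lemma 1(2), and write $d_j=d(\theta^j)$. Thus $d_0>0>d_j$ for $j\ge1$. Put
$$s_0=\lceil B\|\theta^0\|_1/d_0\rceil,\qquad M=B+1+m\bar ss_0,$$
and call a state *high* if $\|q\|_\infty\ge M$. For large $n$ and $j\ge1$, put
$$n_j=\bigl\lfloor(nd_0-M\|\theta^j\|_1)/|d_j|\bigr\rfloor.$$
A *round* starts at a high state and has two phases.

*Filling phase.* We require $H_0=H(\theta^0,d_0,n)$. For $s\le s_0$, the longest initial queue still exceeds $B$. For $s_0<s\le n$, (1) gives $\theta^0\cdot Q[s]\ge msd_0>B\|\theta^0\|_1$. So the cycle does not end in this phase. By (2), some $j\ge1$ satisfies
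$$\theta^j\cdot Q[n]\ge\theta^0\cdot Q[n]\ge mnd_0.$$
Choose the least such $j$.

*Draining phase.* We require $H_j=H(\theta^j,d_j,n_j)$ on the next $n_j$ slots. Throughout them, (1) gives
$$\theta^j\cdot Q\ge m(nd_0-n_j|d_j|)\ge M\|\theta^j\|_1.$$
So the cycle does not end, and the round finishes at a high state.

Since $nd_0+n_jd_j=O(1)$, the drift terms in (11) cancel:
$$\frac1m\log\bigl(\mathbb P(H_0)\mathbb P(H_j)\bigr)\ge n\Lambda(\theta^0)+n_j\Lambda(\theta^j)-o(n).$$
All these values of $\Lambda$ exceed $-\gamma$. We can therefore fix $n$ so that
$$\mathbb P(H_0)\mathbb P(H_j)\ge e^{-m\gamma(n+n_j)}\qquad\text{for }j=1,\dots,k.\tag{12}$$

Let $P(t)$ be the infimum of $\mathbb P_q(C>t)$ over high states and causal schedulers, with $P(t)=1$ for $t\le0$. Under a causal scheduler, $j$ is determined before the draining phase, whose units are independent of the past. After the round, the continuation is again a causal scheduler. Hence (12) gives
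$$P(t)\ge\min_je^{-m\gamma(n+n_j)}P(t-n-n_j).$$
With $\tau=n+\max_jn_j$, induction yields $P(t)\ge e^{-m\gamma(t+\tau)}$ for all $t>-\tau$. This is (4).

If $\gamma>\gamma_{\rm off}$, take $k=1$. The events required in successive rounds then depend only on the units in disjoint, fixed time intervals. They keep the cycle alive under every sequence of assignments. Multiplying (12) over $\lceil t/\tau\rceil$ rounds proves (4) for clairvoyant schedulers. ∎

## APPENDIX C: PROOF OF THEOREM 2

**A pointwise inequality.** For $L\ge2$, put
$$h(x)=1-e^x+xe^x\ge0,\qquad f(x)=e^x-1-Lh(x),\qquad b=\Bigl(1+\frac1L\Bigr)\Bigl(1+\frac1L+\frac1{L^2}\Bigr).$$
We claim that for real $x_j$ and $a_j\ge0$ with $\sum_ja_j\le1$,
$$e^{\sum_ja_jx_j}-1\ge\sum_ja_jf(x_j)-b\sum_jh(x_j).\tag{13}$$

We have $f(0)=0$ and $f'(x)=e^x(1-Lx)$. Thus $f(x)\le x$ for $x\ge0$, and $f\le f(1/L)\le1/L$ everywhere.

For $y\ge0$, the derivative of $-y-f(-y)$ has the sign of $1+Ly-e^y$, so this function first rises and then falls. It vanishes at $0$, and at $y=L$ it equals $1-e^{-L}(1+L+L^2)\ge0$. Hence $f(x)\le x$ for all $x\ge-L$. If every $x_j\ge-L$, then (13) follows from $e^y-1\ge y$.

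Otherwise some $x_j<-L$, and
$$h(x_j)\ge1-(1+L)e^{-L}\ge\frac{L^2}{1+L+L^2}.$$
So $bh(x_j)\ge1+1/L$, and the right side of (13) is at most $-1$. This proves the claim.

**Applying it.** We may assume $\gamma_{\rm on}<\gamma_{\rm off}$. Take a nondecreasing gauge $\psi$ and a number $\gamma$ with $\gamma_{\rm on}<\gamma<\Gamma(\psi)$. Let $\theta^0,\dots,\theta^k$ and $p$ be as in Lemma 1(2).

Since $\theta^0$ is filling, $\Lambda(z\theta^0)>-\gamma$ for all $z\ge1$. This forces $\psi(\theta^0)>1$. By (2), $\sigma:=\psi(\sum_jp_j\theta^j)>1$. Put $a_j=p_j/\sigma$ and $X_j=g(\theta^j)$ for $1\le j\le k$. Then $\sum_ja_j<1$ and $\psi(\sum_ja_j\theta^j)=1$. As $g$ is superadditive and homogeneous,
$$e^{-\Gamma(\psi)}\ge\mathbb Ee^{g(\sum_ja_j\theta^j)}\ge\mathbb Ee^{\sum_ja_jX_j}.$$

Let $\delta=1-e^{-\gamma}$. Each $\theta^j$ is draining, so $\mathbb E[1-e^{X_j}]<\delta$ and $\mathbb E[X_je^{X_j}]<0$. Hence $\mathbb Eh(X_j)<\delta$ and $\mathbb Ef(X_j)>-(1+L)\delta$. Taking expectations in (13) and using $k\le u$, we obtain
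$$1-e^{-\Gamma(\psi)}\le(1+L+bu)\,\delta.$$
For $L=2\sqrt u$ we have $bu\le u+\sqrt u+1$, so the factor is at most $u+3\sqrt u+2$. Let $\gamma\downarrow\gamma_{\rm on}$ and take the supremum over $\psi$. ∎
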